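# Can a Neighborhood Size Be Lucky? Two-Sided Error Estimates for Least Squares Normals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius used to fit planes to a point cloud is usually chosen by minimizing an upper bound on the error of the fitted normals. We ask whether, on a given shape, the actual error can drop through cancellation at some lucky radius. We consider closed connected $C^2$ hypersurfaces of reach at least 1 and bounded diameter, uniform sampling, small radii $r$, and isotropic noise of size at most $r/4$. For each such surface and radius we determine the $L^2$ bias up to constant factors. We do the same for the mean squared error when neighborhoods contain at least $C\log(1/r)$ points on average. It follows that no radius in this range is lucky, and that only spheres have zero bias at even one of them. For plane curves the bias estimate needs no diameter bound. In $\mathbb R^3$ the bound is necessary: we construct periodic surfaces whose noise-free bias vanishes at a prescribed small radius but is nonzero at all sufficiently smaller ones.

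*Keywords:* normal estimation; local PCA; neighborhood size; strong converse inequality; rigidity.

## 1. Introduction

The standard way to attach a normal to a point of a scanned surface is to fit a total least squares plane to the samples within distance $r$ of it. Mitra, Nguyen and Guibas [16] bounded the error of this method in terms of curvature, noise and sampling density, and chose $r$ to minimize their bound. They cautioned that the minimizer of a bound need not minimize the error.

There is a concrete reason for this caution. The tilt of the fitted plane is a signed integral over the neighborhood, so features at different distances from the center can cancel. Could they cancel at every point of a surface at once? Such a surface would have a *lucky radius*, at which the systematic error is far below its value at some smaller radius. One could then average over many samples without paying for curvature, and no upper bound would reveal the opportunity.

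We answer this question by finding the size of the error itself. Let $S\subset\mathbb R^{d+1}$ be a closed connected $C^2$ hypersurface of reach at least 1 and diameter at most $\Lambda$. Sample it uniformly with density $\rho$, and add isotropic noise bounded by $r/4$ with variance $\sigma^2$ per coordinate. For $r\le r_0(d,\Lambda)$ and $\rho r^d\ge C\log(1/r)$, we prove

$$\mathbb E\int_S\sin^2\angle(\text{fitted normal},\text{true normal})\;\asymp\;\Omega(r)^2+\frac{\sigma^2+r^4}{\rho\,r^{d+2}}.$$

Here $\Omega(r)$ is a second-order modulus of smoothness of the normal field, from which the part explained by a sphere has been subtracted. The constants depend only on $d$ and $\Lambda$, and there is no additive remainder. Since $\Omega$ is nondecreasing, no radius in this range is lucky.

This conclusion is global. We show that lucky radii do occur, at arbitrarily small scales, on periodic tubes in $\mathbb R^3$.

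### 1.1. Related Work

The method goes back to Hoppe et al. [11]. After [16], upper bounds in general dimension were obtained by Singer and Wu [19], Kaslovsky and Meyer [13], and Lim, Oberhauser and Nanda [15]. Kaslovsky and Meyer observe experimentally that their bound follows the true error across scales. Aamari and Levrard [1] and Puchkin and Spokoiny [18] study refined estimators and minimax rates, and Chen, Li and Yao [7] give a recent density-based method. A minimax lower bound concerns the worst surface of a class, whereas ours applies to every surface in the class.

Pottmann et al. [17] and Álvarez-Vizoso, Kirby and Peterson [3] expand the covariance matrix of a fixed smooth surface as $r\to0$, and find a normal error $O(r^2)$. Such expansions have remainders involving higher derivatives, so they cannot exclude cancellation at a given radius. We know of no earlier lower bound that matches the upper bound for each surface and each small radius.

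Our proofs borrow from two other areas. For linear approximation operators, equivalences between the error and a modulus of smoothness are the strong converse inequalities of Ditzian and Ivanov [9]. The function $h$ in Section 3.4 is a nonlocal mean curvature, for which Alexandrov's theorem [2] was extended in [4, 5, 8]. Those results do not apply directly, because the least squares error only approximates the gradient of $h$. Section 4 follows the idea of bifurcating from a cylinder, used for nonlocal Delaunay surfaces in [5, 6].

### 1.2. Paper Overview

Section 2 sets up the model, analyzes one neighborhood, and treats plane curves. Section 3 treats closed surfaces in every dimension. Section 4 constructs surfaces with a lucky radius, and Section 5 concludes.

## 2. The Error in $\mathbb R^2$

The first three subsections are written for all $d\ge1$, since we need them again later. In this section, constants $c,C>0$ depend only on $d$. In particular, they do not depend on the law of the noise. We write $a\asymp b$ for $cb\le a\le Cb$, and $\|\cdot\|$ for the $L^2$ norm.

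### 2.1. Modeling

A *closed surface* is a compact connected embedded $C^2$ hypersurface $S\subset\mathbb R^{d+1}$ without boundary. We choose the unit of length so that its reach [10] is at least 1. Let $\nu$ be the outward normal and $H=\operatorname{tr}d\nu$ the mean curvature, so that $|H|\le d$.

The samples form a Poisson process on $S$ with intensity $\rho$ per unit area. Each is displaced by an independent copy of a rotation invariant vector $\zeta$, with $|\zeta|\le r/4$ and $\mathbb E\zeta_1^2=\sigma^2$. The case $\zeta=0$ is allowed.

For $x\in S$, the estimate $\hat\nu_r(x)$ is an eigenvector for the smallest eigenvalue of the covariance matrix of the observed points in $B(x,r)$. Degenerate cases are resolved arbitrarily. As $\rho\to\infty$ this matrix converges to a matrix $M$, whose corresponding eigenvector we call $\nu_r(x)$. Angles are measured between lines. The *bias* and the *mean squared error* are

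$$b(r)=\|\tan\angle(\nu_r,\nu)\|,\qquad R(r)=\mathbb E\int_S\sin^2\angle(\hat\nu_r,\nu).$$

In *local coordinates* we put $x$ at the origin, make $\nu(x)$ the last axis, and divide all lengths by $r$. For small $r$, the part of $S$ that contributes to $M$ lies on the graph of a function in

$$\mathcal G=\{g\in C^2(\{|z|\le2\}):\ g(0)=0,\ \nabla g(0)=0,\ |\nabla^2g|\le2r\}.$$

### 2.2. The Effect of Noise on $M$

Work in local coordinates, and let $Y=y+\zeta$ for a fixed point $y$. By rotation invariance there are functions $w_i$ of $s=|y|$ with

$$\mathbb P(|Y|<1)=w_0,\qquad \mathbb E[Y;|Y|<1]=w_1y,\qquad \mathbb E[YY^T;|Y|<1]=w_2\,yy^T+w_3I.$$

The functions $w_0,w_1,w_2$ equal 1 for $s<3/4$ and vanish for $s>5/4$. In between, write $\zeta=(\zeta_1,\zeta')$ with $\zeta_1$ along $y$. The event $|Y|<1$ is then $s<\sqrt{1-|\zeta'|^2}-\zeta_1$. The three functions are the expectations of its indicator multiplied by

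$$1,\qquad 1+\zeta_1/s,\qquad \big((s+\zeta_1)^2-|\zeta'|^2/d\big)/s^2.$$

They are therefore nonnegative and have total variation at most $C$.

Put $m_0=\int_Sw_0$, $m_1=\int_Sw_1y$ and $m_2=\int_Sw_2\,yy^T$. Then

$$M=N/m_0+(\text{a scalar})\,I,\qquad N=m_2-m_1m_1^T/m_0.\tag{1}$$

Define

$$\beta=\int_{\mathbb R^d}w_2(|z|)z_1^2\,dz\asymp1,\qquad K(s)=\frac1\beta\int_s^\infty t\,w_2(t)\,dt.$$

The kernel $K$ is nonnegative, $C$-Lipschitz, supported in $[0,5/4]$, and at least $c$ on $[0,1/2]$. Integration by parts gives $\int_{\mathbb R^d}K(|z|)\,dz=1$. Hence its Fourier transform satisfies

$$1-\hat K(\omega)=\int K(|z|)(1-\cos\omega\cdot z)\,dz\asymp\min(1,|\omega|^2).\tag{2}$$

In the original units we write $K_r(s)=r^{-d}K(s/r)$. Let $T(x)$ be the projection onto the tangent plane at $x$ of the averaged normal $\int_SK_r(|y-x|)\,\nu(y)\,dy$.

### 2.3. Eigen-analysis of $M$

A bound on the size of the nonlinear terms will not suffice, because the bias can be arbitrarily small. We also track how these terms vary with $g$. Let

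$$[f]=\int_{|z|\le2}|\nabla f(z)|\,|z|^{1-d}\,dz.$$

If $f(0)=0$, integration along rays gives

$$\int_{\mathbb S^{d-1}}\sup_{0\le t\le2}|f(t\theta)|\,d\theta\le[f].\tag{3}$$

We write $O_k$ for any functional $\mathcal R$ on $\mathcal G$ such that

$$|\mathcal R(g)|\le Cr^k,\qquad|\mathcal R(g)-\mathcal R(\tilde g)|\le Cr^{k-1}[g-\tilde g].$$

Note that $O_jO_k=O_{j+k}$.

**Lemma 1.** *For small $r$ the least eigenvalue of $M$ is simple, with an eigenvector $(v,1)$, and*

$$v=-\int K(|z|)\nabla g\,dz+O_3,\qquad T=-\int K(|z|)\nabla g\,dz+O_3.$$

*Both $v$ and $T$ vanish when $g$ is even.*

*Proof.* Let $w$ be one of $w_0,w_1,w_2$, let $P$ be a monomial of degree at most 2, and let $j\in\{0,1,2\}$. We claim that

$$\int w(|(z,g)|)\,P(z)\,g^j\sqrt{1+|\nabla g|^2}\,dz=\int w(|z|)\,P(z)\,g^j\,dz+O_{j+2}.\tag{4}$$

By the bound on total variation, we may take $w$ to be the indicator of $[0,t)$ with $3/4\le t\le5/4$. The function $s^2+g(s\theta)^2$ has derivative at least $s$. So the domain $W_g=\{|(z,g)|<t\}$ is star-shaped, and its radial function $t_g$ satisfies

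$$0\le t-t_g(\theta)\le Cr^2,\qquad|t_g(\theta)-t_{\tilde g}(\theta)|\le Cr\sup_s|g-\tilde g|(s\theta).$$

The remainder in (4) equals

$$\int_{W_g}Pg^j\big(\sqrt{1+|\nabla g|^2}-1\big)-\int_{\{|z|<t\}\setminus W_g}Pg^j.$$

Each term is $O_{j+2}$, by these estimates, (3), and $|g|+|\nabla g|\le Cr$. This proves (4).

It follows that $m_0$ is a constant plus $O_2$, and that the tangential and normal parts of $m_1$ are $O_2$ and $O_1$. The tangential, mixed and normal blocks of $N$ are thus

$$N_{11}=\beta I+O_2,\qquad N_{12}=\int w_2(|z|)\,z\,g\,dz+O_3,\qquad N_{22}=O_2.$$

By Weyl's inequality the least eigenvalue $\mu$ of $N$ is simple and is $O_1$. The eigenvector equations are

$$v=-(N_{11}-\mu I)^{-1}N_{12},\qquad\mu=N_{22}+N_{12}\cdot v.\tag{5}$$

They give in turn $v=O_1$, $\mu=O_2$, and $v=-N_{12}/\beta+O_3$. The gradient of $K(|z|)$ is $-w_2z/\beta$, so an integration by parts yields the formula for $v$.

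Next, $T=-\int K(|(z,g)|)\nabla g\,dz$. The difference $K(|(z,g)|)-K(|z|)$ is at most $Cr^2$ in size, and changes by at most $Cr|g-\tilde g|$ when $g$ is replaced by $\tilde g$. This gives the formula for $T$. The last assertion follows from the symmetry $z\mapsto-z$. ∎

We regard $v$ as a tangent vector field on $S$. Then $b(r)=\|v\|$.

### 2.4. The Bias of a Closed Curve

Let $d=1$. Let $S$ have length $\ell$ and curvature $\sum_k\kappa_ke^{i\omega_ks}$, where $s$ is arclength and $\omega_k=2\pi k/\ell$.

**Theorem 1.** *There are absolute constants $r_0,C$ such that, in the model of Section 2.1, every closed curve of reach at least 1 and every $r\le r_0$ satisfy*

$$|b(r)-b_0(r)|\le Cr^2\,b_0(r),\qquad\text{where}\quad b_0(r)^2=\ell\sum_{k\ne0}\big(1-\hat K(r\omega_k)\big)^2\frac{|\kappa_k|^2}{\omega_k^2}.$$

Without noise, $\hat K(\omega)=3(\sin\omega-\omega\cos\omega)/\omega^3$.

*Proof.* Let $\alpha(s)$ be the tangent angle. Fix $s$ and put $a(t)=\alpha(s+rt)-\alpha(s)$. In local coordinates, let $t(z)=\int_0^z\sqrt{1+g'^2}$, and choose the sign of $\alpha$ so that $g'(z)=\tan a(t(z))$. Since $K$ is Lipschitz,

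$$\int K(|t|)a(t)\,dt=\int K(|t(z)|)\arctan(g')\sqrt{1+g'^2}\,dz=\int K(|z|)g'\,dz+O_3.$$

By Lemma 1, $v+\int Ka$ is an $O_3$ functional that vanishes for even $g$. Comparing $g$ with its even part gives

$$\Big|v+\int Ka\Big|\le Cr^2J,\qquad J=\int_0^2|g'(z)+g'(-z)|\,dz.$$

The function $a$ is $r$-Lipschitz, and $|t(z)+t(-z)|\le CrJ$. Therefore

$$J\le C\int_0^3|a(t)+a(-t)|\,dt+Cr^2J.$$

Absorbing the last term, we find

$$|v+K_r*\alpha-\alpha|(s)\le Cr^2\int_0^3|\alpha(s+rt)+\alpha(s-rt)-2\alpha(s)|\,dt.$$

The linear part of $\alpha$ drops out of both sides, and Parseval's identity gives $\|K_r*\alpha-\alpha\|=b_0(r)$. By (2), $2-2\cos(rt\omega)\le C(1-\hat K(r\omega))$ for $0\le t\le3$. So the right side has norm at most $Cr^2b_0(r)$. ∎

By (2), we get $b(t)\le Cb(r)$ for $t\le r\le r_0$. Plane curves thus have no small lucky radius, however long they are.

## 3. The Error in $\mathbb R^3$ and Above

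### 3.1. Modeling

Let $S\subset\mathbb R^{d+1}$ be a closed surface of reach at least 1 and diameter at most $\Lambda$, with its centroid at the origin. Constants, including the upper limit on $r$, may now depend on $d$ and $\Lambda$. Define

$$\xi(x)=\nu(x)-\lambda x,\qquad\lambda=\int_S\nu\cdot x\Big/\int_S|x|^2.$$

Then $\xi=0$ exactly when $S$ is a sphere, and

$$\int_S\xi=0,\qquad\int_S\xi\cdot x=0.\tag{6}$$

The divergence theorem gives $\lambda>0$. Minkowski's formula

$$\int_SH\,\nu\cdot x=d\,|S|\tag{7}$$

and $|H|\le d$ give $|S|\le\int|x|^2$, and hence $\lambda\le1$.

We measure the smoothness of a scalar or vector function $u$ at scale $r$ by Peetre's functional

$$\Omega(u,r)=\inf_{f\in H^2(S)}\big(\|u-f\|+r^2\|f\|_{H^2}\big),\qquad\Omega(r)=\Omega(\xi,r).$$

It is nondecreasing in $r$, while $\Omega(u,r)/r^2$ is nonincreasing. For $r\le1$ we have $r^2\|u\|\le\Omega(u,r)\le\|u\|$. We also use

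$$Lu(x)=\int_SK_r(|y-x|)\big(u(y)-u(x)\big)dy,\qquad\delta_u(x)=\frac1r\int_{S\cap B(x,3r)}\frac{|u(y)-u(x)|}{|y-x|^{d-1}}\,dy.$$

### 3.2. Comparison with a Sphere

**Lemma 2.** *At every point, $|v-T|\le Cr^2\delta_\xi$ and $|L\xi-T|\le Cr\,\delta_\xi$.*

*Proof.* Let $F(q)=q/\sqrt{1+|q|^2}$. For $y=x+r(z,g(z))$, the tangential and normal parts of $\xi(y)-\xi(x)$ are

$$-F(\nabla g)-\lambda rz\qquad\text{and}\qquad(1+|\nabla g|^2)^{-1/2}-1-\lambda rg.\tag{8}$$

Both vanish for the even function $g_0\in\mathcal G$ whose graph is a downward spherical cap of radius $1/(\lambda r)$. The tangential part therefore equals $F(\nabla g_0)-F(\nabla g)$, which gives $[g-g_0]\le C\delta_\xi(x)$. By Lemma 1, $v-T$ is $O_3$ and vanishes at $g_0$. This proves the first inequality.

The tangential part of $L\xi-T$ is $-\lambda r$ times $\int K(|(z,g)|)\,z\sqrt{1+|\nabla g|^2}\,dz$. This integral is $O_2$ and vanishes at $g_0$. The normal part in (8) is at most $Cr(|\nabla g-\nabla g_0|+|g-g_0|)$ in size. Integrating it and using (3) completes the proof. ∎

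### 3.3. Estimating the Averaging Operator

**Lemma 3.** *For small $r$ and all $u\in L^2(S)$,*

$$\|\delta_u\|^2\le C\|u\|\,\Omega(u,r),\qquad\|Lu\|+r^2\|u\|\asymp\Omega(u,r).$$

*Proof.* Minkowski's integral inequality in graph charts gives $\|\delta_u\|\le C\|u\|$ and $\|\delta_f\|\le Cr\|\nabla f\|$. Choose $f$ within a factor 2 of the infimum defining $\Omega(u,r)$, so that $\|f\|\le3\|u\|$. The first claim follows from $\delta_u\le\delta_{u-f}+\delta_f$ and $\|\nabla f\|^2\le C\|f\|\|f\|_{H^2}$.

For the second claim, suppose first that $u$ is supported in a ball of radius $\varepsilon$ centered on $S$, where $\varepsilon=\varepsilon(d)$ is small and $r\le\varepsilon/10$. Near this ball, $S$ is the graph of a function $G$ with $|\nabla G|\le C\varepsilon$ and $|\nabla^2G|\le2$. In this chart,

$$Lu(p)=\int k(p,z)\big(u(p+z)-u(p)\big)dz,$$

where

$$k(p,z)=K_r\big(|(z,G(p+z)-G(p))|\big)\sqrt{1+|\nabla G(p+z)|^2}.$$

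Since $K$ is Lipschitz,

$$|k(p,z)-K_r(|z|)|\le C\varepsilon r^{-d},\qquad|k(p,z)-k(p,-z)|\le Cr^{1-d}.\tag{9}$$

Let $D_1$ and $D_2$ be the largest $L^2$ norms of first and second differences of $u$ with step at most $2r$. Splitting $k-K_r$ into its even and odd parts in $z$ gives

$$\|Lu-(K_r*u-u)\|\le C\varepsilon D_2+CrD_1,$$

with $C$ depending only on $d$. Summation by parts gives $D_1^2\le\|u\|D_2$, so $rD_1\le\varepsilon D_2+r^2\|u\|/\varepsilon$. By (2) and Plancherel's theorem,

$$\|K_r*u-u\|\asymp\|\min(1,r^2|\omega|^2)\,\hat u\|\asymp D_2.$$

Fixing $\varepsilon$ small, we obtain $\|Lu\|+r^2\|u\|\asymp D_2+r^2\|u\|$.

The right side is comparable to $\Omega(u,r)$. For one direction, take $f$ to be the convolution of $u$ with a smooth even mollifier of width $r$, and use Plancherel's theorem. For the other, multiply an arbitrary $f$ by a fixed cutoff equal to 1 on the ball, and use $D_2\le4\|u-f\|+Cr^2\|f\|_{H^2}$.

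For general $u$, take a partition of unity $\{\chi_i\}$ subordinate to boundedly many such balls, with bounded $C^2$ norms. Then $\Omega(u,r)\asymp\sum_i\Omega(\chi_iu,r)$, which gives the upper bound on $\|Lu\|$. By (9) we have $|L\chi_i|\le Cr^2$, and so

$$|L(\chi_iu)-\chi_iLu|\le Cr^2|u|+Cr\,\delta_u.$$

Summing over $i$ and using the first claim,

$$\Omega(u,r)\le C\|Lu\|+Cr^2\|u\|+C\big(r^2\|u\|\,\Omega(u,r)\big)^{1/2}.$$

The last term is absorbed by Young's inequality. ∎

Lemmas 2 and 3 give $\|v-L\xi\|\le C(r^2\|\xi\|\,\Omega(r))^{1/2}$. Consequently

$$b(r)\le C\,\Omega(r),\qquad\Omega(r)\le C\big(b(r)+r^2\|\xi\|\big).\tag{10}$$

### 3.4. Excluding Global Cancellation

It remains to remove the last term of (10). This step uses the fact that $S$ is closed and embedded.

**Lemma 4.** *For small $r$, we have $r^2\|\xi\|\le C\,b(r)$.*

*Proof.* Suppose not. Then there are surfaces $S_j$, radii $r_j\to0$ and noise laws for which $a_j=\|\xi_j\|>0$ and $\|v_j\|=o(r_j^2a_j)$. The numbers $a_j$ are bounded. From (10), Lemma 3 and Lemma 2 we obtain, in that order,

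$$\Omega(\xi_j,r_j)\le Cr_j^2a_j,\qquad\|\delta_{\xi_j}\|\le Cr_ja_j,\qquad\|T_j\|=o(r_j^2a_j).\tag{11}$$

By the reach bound and the Arzelà–Ascoli theorem, we may assume that the $S_j$ converge in $C^1$ to a compact connected embedded $C^{1,1}$ hypersurface $S_\infty$. We may also assume that the kernels converge uniformly.

*Step 1: a potential for $T$.* If $S$ bounds the region $V$, put

$$h(x)=\int_VK_r(|y-x|)\,dy-\frac12\int_{\mathbb R^{d+1}}K_r(|y|)\,dy.$$

By the divergence theorem, the gradient of $h$ along $S$ is $-T$. The Poincaré constants of the $S_j$ are bounded, because they converge in $C^1$. So there are numbers $c_j$ with

$$\|h_j-c_j\|=o(r_j^2a_j).\tag{12}$$

Take a chart in which $V$ lies below the graph of $G$. Write

$$\nabla^r_zG(p)=\frac{G(p+rz)-G(p)}r,\qquad\Psi(z,s)=\int_0^sK(|(z,t)|)\,dt.$$

Then $h(p)=r\int\Psi(z,\nabla_z^rG(p))\,dz$. The function $\Psi$ is even in $z$ and odd in $s$. For a test function $\varphi$, the substitution $(p,z)\mapsto(p+rz,-z)$ therefore gives

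$$r^{-2}\int\varphi\,h\,dp=-\frac12\iint\nabla_z^r\varphi\;\Psi(z,\nabla_z^rG)\,dz\,dp.\tag{13}$$

The first moment of $K(|y|)$ over a half-space through the origin equals $-2\gamma$ times its outward unit normal, for a constant $\gamma=\gamma(K)>0$. Applying this to $\{t<q\cdot z\}$ and $\{t<0\}$, we find

$$\int z\,\Psi(z,q\cdot z)\,dz=2\gamma F(q).\tag{14}$$

*Step 2: the limit is a sphere.* By (14) and $C^1$ convergence, the right side of (13) tends to $-\gamma\int\nabla\varphi\cdot F(\nabla G_\infty)$. By (12), $c_j/r_j^2$ then converges, and $\operatorname{div}F(\nabla G_\infty)$ equals the same constant in every chart, in the weak sense. Elliptic regularity shows that $S_\infty$ is smooth with constant mean curvature. A closed connected embedded hypersurface with this property is a sphere, by Alexandrov's theorem [2].

The sphere is centered at the origin, and $\lambda_j$ tends to the reciprocal of its radius. Dilate $S_j$ and $r_j$ by $\lambda_j$, which changes (11) and (12) only by bounded factors. Now $\xi_j=\nu_j-x$, and

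$$S_j=\{(1+u_j(\theta))\,\theta:\theta\in\mathbb S^d\},\qquad u_j\to0\text{ in }C^1.$$

*Step 3: the normalized deviation converges.* The formula for the normal of a radial graph gives

$$\xi_j=-\nabla u_j-u_j\theta+o(1)\,|\nabla u_j|.$$

Hence $\|u_j\|_{H^1}/a_j\to1$. By the first bound in (11), $\xi_j/a_j$ is within $O(r_j^2)$ in $L^2$ of a sequence bounded in $H^1$. By Rellich's theorem it converges in $L^2$ along a subsequence. Since $\nabla u_j\perp\theta$, it follows that $u_j/a_j\to u$ in $H^1(\mathbb S^d)$, with $\|u\|_{H^1}=1$.

Pass to the limit in (6), and use $\int\nabla u=d\int u\,\theta$. This gives

$$\int u=0,\qquad\int u\,\theta=0.\tag{15}$$

*Step 4: the equation for $u$.* Take any chart $|p|<1/2$ in which the unit sphere is the graph of $G_0=\sqrt{1-|p|^2}$. We have $G_j^2-G_0^2=2u_j+u_j^2$, with $u_j$ evaluated in the direction of $(p,G_j(p))$. Therefore $(G_j-G_0)/a_j\to U=u/G_0$ in $H^1$.

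Subtract from (13) for $S_j$ the same identity for the unit sphere, with the same kernel and radius, and divide by $a_j$. On the sphere, $h$ is a constant $c_j'$. By (12), the left side is

$$\frac{c_j-c_j'}{r_j^2a_j}\int\varphi+o(1).$$

On the right side we use the mean value theorem for $\Psi$ and the $L^2$ convergence of difference quotients. The limit is

$$-\frac12\iint(z\cdot\nabla\varphi)\,K(|(z,z\cdot\nabla G_0)|)\,(z\cdot\nabla U)\,dz\,dp=-\gamma\int\nabla\varphi\cdot F'(\nabla G_0)\nabla U,$$

where the equality is the derivative of (14) in $q$.

Thus $\operatorname{div}(F'(\nabla G_0)\nabla U)$ is the same constant in every chart. This expression is the first variation of $-H$ on the sphere under the normal velocity $G_0U=u$, which is $\Delta u+d\,u$. Since $\int u=0$, the constant is zero. Hence $u$ is a spherical harmonic of degree one, and (15) forces $u=0$. This contradicts $\|u\|_{H^1}=1$. ∎

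### 3.5. The Bias of a Closed Surface

Combining (10) with Lemma 4 proves our main result.

**Theorem 2.** *For every $d\ge1$ and $\Lambda$ there are $r_0,c,C>0$ such that, in the model of Section 2.1, every closed surface of reach at least 1 and diameter at most $\Lambda$ satisfies*

$$c\,\Omega(r)\le b(r)\le C\,\Omega(r)\qquad\text{for all }r\le r_0.$$

The properties of $\Omega$ now give three consequences, under the same hypotheses.

- **No radius is lucky.** For $t\le r\le r_0$, we have $c\,b(t)\le b(r)\le C(r/t)^2b(t)$. The two biases may be computed with different noise laws, bounded by $t/4$ and $r/4$ respectively.
- **One radius detects spheres.** We have $b(r)\ge cr^2\|\nu-\lambda x\|$. If the bias vanishes at a single $r\le r_0$, then $S$ is a sphere.
- **The noise creates no bias of its own.** It changes $b(r)$ by at most a constant factor, even when $\sigma$ is comparable to $r$.

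### 3.6. Error of the Estimated Normal

**Theorem 3.** *Under the hypotheses of Theorem 2, with $r_0$ decreased if necessary, suppose that $\rho r^d\ge C_1\log(1/r)$ for a sufficiently large $C_1=C_1(d,\Lambda)$. Then*

$$R(r)\asymp\Omega(r)^2+\frac{\sigma^2+r^4}{\rho\,r^{d+2}},$$

*with constants depending only on $d$ and $\Lambda$.*

*Proof.* Fix $x$ and use local coordinates. The number $k$ of observed points in the ball is Poisson with mean $m\asymp\rho r^d$. Given $k$, these points are independent with a common law. Let $(Z,Y)$ be the tangential and normal coordinates of one of them, centered at their means. Let $\hat M$ be the sample covariance with divisor $k-1$.

By Poisson and Hoeffding bounds, outside an event of probability $Ce^{-cm}$ we have $m/2\le k\le2m$, and $|\hat M-M|$ is below a small constant. By (1) and the proof of Lemma 1, $M$ is a scalar matrix plus $\operatorname{diag}(\beta I/m_0,0)+O(r)$. The eigenvector equation (5) therefore gives $|v|\asymp|M_{12}|$. Outside the exceptional event it also gives $\sin^2\angle(\hat\nu_r,\nu)\asymp|\hat M_{12}|^2$.

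The second moment of a sample covariance is

$$\mathbb E\big[|\hat M_{12}|^2\mid k\big]=\Big(1-\frac{k-2}{k(k-1)}\Big)|M_{12}|^2+\frac{\mathbb E|Z|^2Y^2}k+\frac{\mathbb E|Z|^2\,\mathbb EY^2}{k(k-1)}.$$

All coordinates are bounded, so

$$c\Big(|v|^2+\frac{\mathbb E|Z|^2Y^2}m\Big)-Ce^{-cm}\le\mathbb E\sin^2\angle(\hat\nu_r,\nu)\le C\Big(|v|^2+\frac{\mathbb EY^2}m+e^{-cm}\Big).\tag{16}$$

Since $|g|\le Cr$, we have $\mathbb EY^2\le C(\sigma^2/r^2+r^2)$.

For the lower bound, consider samples originating over the annulus $\mathcal A=\{1/2<|z|<2/3\}$. They land in the ball for every value of the noise. They also have $|Z|\ge1/5$, because the tangential mean is $O(r^2)$. Writing $\bar y$ for the normal mean, we get

$$\mathbb E|Z|^2Y^2\ge c\,\frac{\sigma^2}{r^2}+c\int_{\mathcal A}(g-\bar y)^2.$$

Choose a smooth radial $\psi\ge0$ of integral 1, constant for $|z|\le1/2$ and supported in $|z|<2/3$. Its Laplacian vanishes outside $\mathcal A$, and

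$$\int(g-\bar y)\,\Delta\psi=\int\psi\,\Delta g=-r\big(\bar H(x)+O(r)\big),\qquad\bar H(x)=r^{-d}\int_S\psi\Big(\frac{|y-x|}r\Big)H(y)\,dy.$$

The function $\nu\cdot x$ is Lipschitz, so (7) gives $\int_S\bar H\,\nu\cdot x=d|S|+O(r)$. Hence $\|\bar H\|\ge c$. By the Cauchy–Schwarz inequality,

$$\int_S\mathbb E|Z|^2Y^2\,dx\ge c\,(\sigma^2/r^2+r^2).$$

Now integrate (16) over $S$ and apply Theorem 2. For large $C_1$, the term $e^{-cm}$ is an arbitrarily small multiple of $r^2/m$ and can be absorbed. ∎

Call a radius *admissible* if it satisfies the hypotheses of Theorem 3. For $d\ge2$, the first term in the theorem is nondecreasing in $r$ and the second is nonincreasing. An admissible radius that balances them therefore minimizes the actual error among admissible radii, up to a constant factor.

For example, fix a nonspherical closed $C^3$ surface in $\mathbb R^3$. Then $\xi\in H^2$ and $\xi\neq0$, so $\Omega(r)\asymp r^2$ with constants depending on the surface. Thus

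$$R(r)\asymp r^4+\frac{\sigma^2}{\rho r^4}+\frac1\rho.$$

Take $\sigma=\rho^{-1/5}$, $|\zeta|\le C\sigma$, and $\rho$ large. With a fixed curvature parameter, the rule of [16, Eq. (5)] selects $r\asymp\sigma^{2/3}$, and in our model its error is $R\asymp\rho^{-8/15}$. The best admissible radius is $r\asymp(\sigma^2/\rho)^{1/8}$, with $R\asymp\rho^{-7/10}$. This gap occurs on every such surface.

## 4. Surfaces with a Lucky Radius

In this section $d=2$ and there is no noise. Call a surface *exact at $r$* if $\nu_r=\pm\nu$ at every point.

**Theorem 4.** *For every sufficiently small $r>0$ there is a smooth periodic surface of revolution in $\mathbb R^3$, of reach at least $1/2$, that is exact at $r$ but is not exact at any sufficiently small radius $t$.*

### 4.1. Construction

Let $S_u$ be the surface at distance $1+u(s)$ from an axis with coordinate $s$, where $u$ is small in $C^1$. By mirror symmetry, the fitted normal lies in the meridian plane. Let $\Theta[u](s)$ be the slope of the fitted plane along the meridian. Exactness at $r$ is the equation

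$$u'=\Theta[u].\tag{17}$$

The boundary of each ball meets $S_u$ transversally. The derivatives of the moments with respect to the center of the ball are thus integrals over the intersection curve, and they involve only $u$ and $u'$. It follows that $u\in C^m$ implies $\Theta[u]\in C^m$ for $m\ge1$, and that $\|\Theta[u]\|_{C^1}\to0$ as $\|u\|_{C^1}\to0$. In particular, small solutions of (17) are smooth and $C^2$-close to the cylinder, so their reach is at least $1/2$.

Transversality also makes $\Theta:C^1\to C^0$ continuous, and differentiable at $u=0$. We compute the derivative at $s=0$. By reflection symmetry only the odd part of $u$ contributes, so take $u$ odd. In cylindrical coordinates the neighborhood is

$$s^2+u^2+2(1+u)(1-\cos\theta)<r^2,$$

and the area element is $(1+u)\,ds\,d\theta$ to first order.

For $u=0$, write this region as $W=\{|s|<s_*(\theta)\}$, and let $\bar c$ be the mean of $\cos\theta$ over $W$. To first order, both endpoints $\pm s_*$ move by $-(1-\cos\theta)u(s_*)/s_*$. The slope is, to first order, the mixed covariance divided by the difference of the axial and radial variances:

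$$\frac{\int_Ws\,u(s)(2\cos\theta-\bar c)-2\int(1-\cos\theta)(\cos\theta-\bar c)\,u(s_*)\,d\theta}{\int_W\big(s^2-(\cos\theta-\bar c)^2\big)}.$$

Let $q(k)$ be the value of this expression for $u=\sin(ks)/k$. The function $q$ is real analytic and tends to 0 as $k\to\infty$. Taking $u=s$ shows that $q(0)-1$ has the sign of

$$\int_W\Big(s^2(2\cos\theta-\bar c-1)+2(\cos\theta-\bar c)^2\Big)=\pi r^6\Big(-\frac1{24}+\frac1{32}+\frac1{32}+o(1)\Big),$$

which is positive for small $r$. So $q-1$ has finitely many real zeros, and a last sign change at some $k_0>0$.

Let $X$ be the space of even, $2\pi$-periodic $C^1$ functions of mean zero. For $U\in X$ put $u(s)=U(ks)$. Then $\Theta[u]$ is odd and periodic. Let $\Phi_k(U)\in X$ be the mean-zero primitive of $k^{-1}\Theta[u](\cdot/k)$. Equation (17) becomes $U=\Phi_k(U)$.

The map $(k,U)\mapsto\Phi_k(U)$ is continuous and compact for $k$ near $k_0$ and $U$ near 0. Its derivative at $U=0$ multiplies $\cos js$ by $q(jk)$. Choose $k_-<k_0<k_+$ close to $k_0$, with $q(jk_\pm)\ne1$ for all $j\ge1$. Then exactly one eigenvalue exceeds 1 at $k_-$, and none does at $k_+$.

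The Leray–Schauder index of a nondegenerate fixed point is $-1$ raised to the number of eigenvalues above 1, counted with multiplicity [14]. The indices of 0 at $k_-$ and $k_+$ therefore differ. By homotopy invariance, for every small $\varepsilon>0$ some $\Phi_k$ with $k\in[k_-,k_+]$ has a fixed point of norm $\varepsilon$. This gives a surface $S$, with $u$ nonconstant, that is exact at $r$.

### 4.2. Smaller Radii

Suppose that $S$ were also exact along a sequence of radii $t\to0$. For $j=0,1,2$, put

$$P_j(x)=\frac1{2^jj!}\int_{S\cap B(x,t)}(t^2-|y-x|^2)^j\,dy.$$

Then $\partial_tP_j=tP_{j-1}$ for $j=1,2$. The covariance matrix at radius $t$, in the original units, satisfies

$$P_0M=\nabla^2P_2+P_1I-\nabla P_1\nabla P_1^T/P_0.$$

With $A=d\nu$, every tangent vector $e$ therefore satisfies

$$P_0\,e^TM\nu=\partial_e(\partial_\nu P_2)-\partial_{Ae}P_2-\frac{\partial_\nu P_1}{P_0}\,\partial_eP_1.\tag{18}$$

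Let $Q=(\kappa_1-\kappa_2)^2$, where $\kappa_1,\kappa_2$ are the principal curvatures. Polar coordinates in the tangent plane give the following expansions on $S$, which may be differentiated along $S$:

$$P_0=\pi t^2+\frac\pi{32}Qt^4+O(t^6),\qquad\partial_\nu P_1=-\frac\pi8Ht^4+Et^6+O(t^8).$$

The first is the formula of Karp and Pinsky [12]. In the second, $\partial_\nu P_1$ is the integral of the height $g$ above the tangent plane. So $E$ is a multiple of $\Delta^2g(0)$ plus a symmetric cubic form in $\kappa_1,\kappa_2$. Since $\Delta_SH$ equals $-\Delta^2g(0)$ plus another such form, $E$ is a linear combination of $\Delta_SH$, $H^3$ and $HQ$ with absolute coefficients.

Integrating in $t$ and substituting in (18), we obtain

$$P_0\,e^TM\nu=-\frac\pi{48}t^6\,\partial_eH+t^8\Big(\frac18\partial_eE+\frac\pi{1536}\big(H\partial_eQ-\partial_{Ae}Q\big)\Big)+O(t^{10}).$$

Both coefficients must vanish. So $H$ is constant, and $(A-aHI)\nabla Q=0$ for an absolute constant $a$. On an open set where $\nabla Q\ne0$, the principal curvatures would be the constants $aH$ and $(1-a)H$, making $Q$ constant there. Hence $\nabla Q=0$ everywhere, and both principal curvatures are constant.

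But at a critical point of $u$ the larger principal curvature is $1/(1+u)$, which differs at the maximum and the minimum of $u$. This contradiction proves Theorem 4. ∎

Now cut out $n$ periods of this surface and close the ends with two fixed caps. Only the ends contribute to $b(r)$, so it stays bounded as $n\to\infty$. For a fixed small $t$, however, $b(t)$ grows like $\sqrt n$. After a fixed dilation these closed surfaces have reach at least 1. So in $\mathbb R^3$ the inequality $b(t)\le Cb(r)$ for $t\le r\le r_0$ cannot hold with $C$ and $r_0$ both independent of the diameter.

## 5. Conclusions

For uniform sampling and bounded isotropic noise, we have determined the error of least squares normals on each closed surface and at each admissible radius, up to constants depending on the dimension and on the ratio of diameter to reach. Balancing the two terms of Theorem 3 thus optimizes the error itself. Cancellation cannot produce a lucky radius in this setting, although it does on periodic tubes.

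The constants in Theorems 2 and 3 come from a compactness argument and are not explicit. We have not treated nonuniform sampling, anisotropic noise, or neighborhoods centered at noisy points. It also remains open whether a nonspherical closed surface, necessarily of large diameter, can be exact at a radius arbitrarily small compared with its reach.
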